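# On the Limits of Global Convergence of the Primal-Dual Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Primal-Dual Augmented Lagrangian (PDAL) method of R. Polyak is locally quadratically convergent. We determine how far damping can make it globally convergent when the constraints are independent linear equations and the objective is strongly convex with condition number at most $\kappa$. For a constant primal-dual step length $0<\alpha\le 1$ and nondecreasing penalty parameters, the threshold is

$$\bar\kappa(\alpha)=\min\{2/\alpha,\ 1+C(1-\alpha/2)\},\qquad C=14.8275\ldots$$

For $\kappa<\bar\kappa(\alpha)$ the method converges linearly from every starting point. For $\kappa>\bar\kappa(\alpha)$ it cycles on some smooth problem, also under Polyak's penalty update. Hence a safe constant step length depending only on $\kappa$ exists if and only if $\kappa<1+C$, whereas Newton's method for the Lagrange system has one for every $\kappa$. For $\kappa>1+C$ and the monotone form of Polyak's update, no deterministic line search can guarantee to reduce the error within a number of evaluations independent of the objective.

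**Keywords:** Augmented Lagrangian; Stabilized SQP; Global convergence; Periodic orbit; Lower bound

**Mathematics Subject Classifications:** 90C25; 90C55

## 1 Introduction

The multipliers method of Hestenes [9] and Powell [16] minimizes the Augmented Lagrangian before each update of the multipliers. The PDAL method replaces both operations by one linear system, which appears in [2, p. 240]. Polyak [15] set its penalty parameter to the reciprocal of a merit function and proved local quadratic convergence. He closed by announcing a globally convergent extension for convex problems.

The same iteration is known as stabilized SQP [8, 19], and its local theory now needs no constraint qualification [10]. Globalization has been harder (see the survey [4]). The methods in [5, 6, 11] add outer iterations, which can freeze the multiplier estimate and change the penalty parameter by other tests. Results on variable metric splitting [3] restrict how the metric changes between steps, so they do not cover general Hessians.

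In this paper we ask whether shortening the step is enough. We take the simplest convex setting: a strongly convex objective with condition number at most $\kappa$, and linear constraints. Both parents of the PDAL method behave well here. The multipliers method converges globally for any fixed penalty parameter [17]. Newton's method for the Lagrange system does so for any step length $\alpha\le1$ with $\alpha<2/\kappa$.

The PDAL method inherits this property only up to an absolute bound on $\kappa$. Beyond that bound its direction can be orthogonal to the error at every iterate, and short steps merely rotate the error. We construct cycles of this kind for every step length. We then prove that, for nondecreasing penalty parameters, these cycles and the classical two-point cycle of Newton's method give the exact threshold. We know of no earlier result that exhibits this obstruction or determines the threshold.

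The examples use exact Hessians and satisfy the smoothness and second-order assumptions of [15]. The Lipschitz constants of their Hessians depend on the step length, or on the line search and the number of evaluations. Thus the negative results concern guarantees that are uniform over a class with given $\kappa$.

Several tools are borrowed. Cycles through roots of unity were used for the heavy-ball method in [7], and local changes of the Hessian at query points in [1]. The convergence proof uses the multipliers of Zames and Falb [20] in discrete time [18], and the homotopy argument of Megretski and Rantzer [13]. These tools were applied to optimization methods in [12]. The new ingredients are the rotating solution and an explicit multiplier that matches it.

Section 2 describes the problem and the method. Section 3 contains the examples, and Section 4 the matching convergence theorem. Section 5 lists what remains open.

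## 2 Statement of the problem and basic assumptions

Let $A$ be a $q\times n$ matrix of rank $q<n$. We consider the problem

$$\text{(P)}\qquad \min\{f(x)\mid Ax=d\},$$

where $f\in\mathcal C^2$ and, for some $\mu>0$,

$$\mu I\preceq\nabla^2f(x)\preceq\kappa\mu I,\qquad x\in\mathbb R^n. \tag{1}$$

These problems form the class $\mathcal P(\kappa)$. Each has a unique primal-dual solution $y^*=(x^*,\lambda^*)$, at which the standard second-order optimality conditions hold. We write $|\cdot|$ for the Euclidean norm. The merit function of [15] is

$$\nu(y)=\max\{\|\nabla f(x)-A^T\lambda\|_\infty,\ \|Ax-d\|_\infty\},\qquad y=(x,\lambda).$$

The damped PDAL method solves

$$\begin{pmatrix}H_s&-A^T\\ A&k_s^{-1}I\end{pmatrix}\begin{pmatrix}\Delta x_s\\ \Delta\lambda_s\end{pmatrix}=-\begin{pmatrix}\nabla f(x_s)-A^T\lambda_s\\ Ax_s-d\end{pmatrix} \tag{2}$$

and sets

$$y_{s+1}=y_s+\alpha\,\Delta y_s. \tag{3}$$

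Here $0<k_s\le\infty$, and $H_s=\nabla^2f(x_s)$ unless stated otherwise. The matrix in (2) is nonsingular whenever $H_s\succ0$. The choice $k_s=\infty$ gives Newton's method for the Lagrange system. The method of [15] has $\alpha=1$ and

$$k_s=\nu(y_s)^{-1}. \tag{4}$$

We also consider the monotone form of this update,

$$k_s=\max_{j\le s}\nu(y_j)^{-1}. \tag{5}$$

The two coincide in the local regime studied in [15], where $\nu(y_s)$ decreases.

For $w>1$ let

$$\Psi(w)=\frac{(w^2+1)(w+1)}{w-1}.$$

Since $\Psi'(w)=2(w^3-w^2-w-1)/(w-1)^2$, the minimum is attained at the real root $w_*=1.83928\ldots$ of $w^3=w^2+w+1$. We define

$$C=\Psi(w_*)=14.8275\ldots,\qquad \bar\kappa(\alpha)=\min\{2/\alpha,\ 1+C(1-\alpha/2)\}.$$

It is convenient to replace $\alpha$ by $\delta=\alpha/(2-\alpha)\in(0,1]$. Then $\alpha(1+\delta)=2\delta$, and

$$\kappa<\bar\kappa(\alpha)\iff(\kappa-1)\delta<1\ \text{ and }\ (\kappa-1)(1+\delta)<C. \tag{6}$$

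Both parts of the paper use the function $G_t(p)=1+p+t(1+p)^2/p$. For real $t$ and real $\omega\ne0$,

$$G_t(i\omega)=1+2t+i\big((1+t)\omega-t/\omega\big). \tag{7}$$

In particular,

$$G_t(i\rho)=w-i\qquad\text{for}\quad t=\frac{w-1}2,\quad\rho=\frac{w-1}{w+1}. \tag{8}$$

Finally, we recall a standard inequality [14, Theorem 2.1.5].

**Lemma 2.1** *If $\phi$ is convex on $\mathbb R^n$ and $\nabla\phi$ is Lipschitz with constant $\epsilon>0$, then for all $x,x'$*

$$\phi(x')\ge\phi(x)+(\nabla\phi(x),x'-x)+\frac1{2\epsilon}|\nabla\phi(x')-\nabla\phi(x)|^2.$$

## 3 Failure above the threshold

We first show that Hessians can be prescribed at finitely many points with an arbitrarily small loss in the condition number.

**Lemma 3.1** *Let $z_1,\dots,z_N\in\mathbb R^n$ be distinct. Suppose that $\gamma$ and the eigenvalues of the symmetric matrices $H_1,\dots,H_N$ lie in the open interval $(\mu,\kappa\mu)$. Then there is $f\in\mathcal C^\infty$ that satisfies (1), has a Lipschitz Hessian, is quadratic near each $z_j$, and has*

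$$f(z_j)=\gamma|z_j|^2/2,\qquad\nabla f(z_j)=\gamma z_j,\qquad\nabla^2f(z_j)=H_j.$$

*Proof.* Choose $r>0$ so that the balls $|x-z_j|\le r$ are disjoint. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. For $0<\eta\le1$ put $\chi_j(x)=\chi(\eta\ln(|x-z_j|/r))$, with $\chi_j(z_j)=1$, and

$$f(x)=\frac\gamma2|x|^2+\frac12\sum_j\chi_j(x)\big((H_j-\gamma I)(x-z_j),x-z_j\big).$$

We have $\nabla\chi_j=O(\eta|x-z_j|^{-1})$ and $\nabla^2\chi_j=O(\eta|x-z_j|^{-2})$. Therefore $\nabla^2f=(1-\chi_j)\gamma I+\chi_jH_j+O(\eta)$ uniformly on the $j$th ball, while $\nabla^2f=\gamma I$ outside the balls. A small $\eta$ gives (1). The other properties are immediate. □

In the examples $d=0$, and we always include the origin among the points $z_j$, with Hessian $\gamma I$. Then $y^*=0$.

For the rotating solution let $q\ge2$, $n=q+1$ and $A=\beta\,[\,I\ \ 0\,]$ with $\beta>0$. We regard $\mathbb R^q$ as the first $q$ coordinates of $\mathbb R^n$, and identify a plane in $\mathbb R^q$ isometrically with $\mathbb C$. Given $w>1$, take $t,\rho$ from (8) and put

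$$p=i\rho,\qquad Y(\xi)=\Big(\xi,\ -\frac{t(1+p)}{\beta p}\,\xi\Big)\in\mathbb R^n\times\mathbb R^q,\qquad\xi\in\mathbb C.$$

**Lemma 3.2** *Let $\delta\ge0$ and $k\beta^2=(1+\delta)t$. For each $\xi\ne0$ there is a symmetric matrix $H(\xi)$, whose only eigenvalues are $1$ and $1+\Psi(w)/(1+\delta)$, with the following property. If $y_s=Y(\xi)$, $\nabla f(\xi)=\xi$, $H_s=H(\xi)$ and $k_s=k$, then*

$$\Delta y_s=Y\Big(\frac{(1+\delta)p}{1-\delta p}\,\xi\Big). \tag{9}$$

*Proof.* Put $X=\xi/(1-\delta p)$. For the vector (9) we have

$$\Delta x=(1+\delta)pX,\qquad x+\Delta x=(1+p)X,\qquad\Delta\lambda=-k\beta(1+p)X,$$

so the second equation in (2) holds. The first equation reads $(H_s-I)\Delta x=v$, where by (8)

$$v=A^T(\lambda+\Delta\lambda)-(x+\Delta x)=-G_t(p)X=\frac{1+iw}{(1+\delta)\rho}\,\Delta x.$$

Since $(v,\Delta x)>0$, it is satisfied by $H(\xi)=I+vv^T/(v,\Delta x)$. The largest eigenvalue of this matrix is $1+(1+w^2)/((1+\delta)\rho)=1+\Psi(w)/(1+\delta)$. □

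For instance, take $w=2$, $\delta=0$, $\beta=1$ and $k=1/2$, and omit the last coordinate of $x$. Then

$$x=\begin{pmatrix}6\\0\end{pmatrix},\quad\lambda=\begin{pmatrix}-3\\9\end{pmatrix},\quad H=\begin{pmatrix}13&-6\\-6&4\end{pmatrix},\quad\Delta x=\begin{pmatrix}0\\2\end{pmatrix},\quad\Delta\lambda=\begin{pmatrix}-3\\-1\end{pmatrix}.$$

The eigenvalues of $H$ are 1 and 16, and the direction is orthogonal to the error.

**Theorem 3.3** *Let $0<\alpha\le1$, $\kappa>\bar\kappa(\alpha)$ and $k,\nu_0\in(0,\infty)$. There are a problem in $\mathcal P(\kappa)$, with $f\in\mathcal C^\infty$ and Lipschitz Hessian, and a starting point such that*

*(i) the sequence (2)–(3) with $k_s=k$ is periodic, and $\nu(y_s)=\nu_0$ for all $s$;*

*(ii) with $k_s=k$ held fixed, this cycle attracts all nearby starting points;*

*(iii) if $k=\nu_0^{-1}$, the updates (4) and (5) generate the same periodic sequence. So does any update $k_s=\psi(\nu(y_s))$ with $\psi(\nu_0)=k$.*

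*Proof.* (i) Suppose first that $\kappa>2/\alpha$. Take $A=[1\ \ 0]$, $\gamma=2/\alpha$, and $\mu<1$ with $\kappa\mu>\gamma$. Apply Lemma 3.1 with Hessian $I$ at the points $x=(0,\pm\nu_0/\gamma)$. At either point, with $\lambda=0$, we get $\nu=\nu_0$, $\Delta x=-\gamma x$ and $\Delta\lambda=0$. Thus each step changes the sign of $x$.

Suppose now that $\kappa>1+C/(1+\delta)$. Choose $w$ near $w_*$ so that $1+\Psi(w)/(1+\delta)<\kappa$ and

$$z=\frac{1+i\delta\rho}{1-i\delta\rho}$$

is a root of unity. Let $q$ be its order, and embed $\mathbb C$ in $\mathbb R^q$ by

$$\xi\mapsto\sqrt{2/q}\,\big(\operatorname{Re}(\xi z^l)\big)_{l=1}^q.$$

As $z$ is not real, $\sum_lz^{2l}=0$, so this map is an isometry. It turns multiplication by $z$ into a cyclic shift of the coordinates.

Choose $\beta$ with $k\beta^2=(1+\delta)t$, and fix $\xi\ne0$. Apply Lemma 3.1 with $\gamma=1$, with $\mu<1$ close to 1, and with Hessians $H(z^s\xi)$ at the points $z^s\xi$, $0\le s<q$. By (9) and $\alpha(1+\delta)=2\delta$, the sequence starting at $Y(\xi)$ is $y_s=Y(z^s\xi)$.

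Both $x_s-A^T\lambda_s$ and $Ax_s$ are fixed complex multiples of $z^s\xi$. Their maximum norms therefore do not depend on $s$. Scaling $\xi$ before constructing $f$ gives $\nu(y_s)=\nu_0$.

(ii) Near $x_s$ the function $f$ is quadratic. Put $T_s=(I+kAH_s^{-1}A^T)^{-1}$. One step maps a small deviation $(x',\lambda')$ from the cycle to

$$\big((1-\alpha)x'+\alpha H_s^{-1}A^TT_s\lambda',\ \ (1-\alpha)\lambda'+\alpha T_s\lambda'\big).$$

These linear maps are block triangular, and their diagonal blocks are strict Euclidean contractions. Their product over a period has spectral radius less than 1.

(iii) This follows from (i) by induction on $s$. □

We now allow a different step length $\alpha_s\in\mathbb R$ in each step (3). By a *line search* we mean any deterministic procedure that chooses $\alpha_s$ from $A,d,\mu,\kappa$, the iterates and directions, and evaluations of $(f,\nabla f,\nabla^2f)$ at points of its choice.

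**Theorem 3.4** *Let $\kappa>1+C$, $n=3$ and $q=2$. There are $A,d,\mu$ and $y_0$ with the following property. For every line search and every $N$, there is $f\in\mathcal C^\infty$, satisfying (1) and having a Lipschitz Hessian, for which the PDAL method with update (5) gives*

$$|y_s-y^*|\ge|y_0-y^*|>0$$

*at all iterates computed with at most $N$ evaluations.*

*Proof.* Use Lemma 3.2 with $w=w_*$, $\delta=0$, $\beta=1$ and $k=t$. Fix $\mu<1$ with $\kappa\mu>1+C$. Answer an evaluation at $x$ by the value $|x|^2/2$ and the gradient $x$. For the Hessian, answer $H(x)$ if $x$ is a nonzero point of the plane $\mathbb C$, and $I$ otherwise.

With these answers $\xi\mapsto\nu(Y(\xi))$ is a norm on the plane. Let $\xi_0$ minimize it on a circle centred at 0, whose radius is chosen so that the minimum is $1/k$. Put $y_0=Y(\xi_0)$.

Suppose that $y_s=Y(\xi_s)$, $|\xi_s|\ge|\xi_0|$ and $k_s=k$. By (9),

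$$y_{s+1}=Y(\xi_{s+1}),\qquad\xi_{s+1}=(1+i\rho\alpha_s)\xi_s.$$

Hence $|\xi_{s+1}|\ge|\xi_s|$, $\nu(y_{s+1})\ge\nu(y_0)$ and $k_{s+1}=k$. Since $|Y(\xi)|$ is proportional to $|\xi|$, the norm $|y_s|$ never decreases. By Lemma 3.1, the first $N$ answers are those of a function $f$ with the stated properties and with $y^*=0$. □

If $H_s$ may be a Hessian approximation with eigenvalues in $[1,1+C]$, the same proof applies to the single function $f(x)=|x|^2/2$. In that case no sequence of step lengths ever reduces the error.

## 4 Convergence below the threshold

We need three lemmas. The first is an identity whose right side vanishes at the rotating solution of Section 3. From now on $w=w_*$, and $\rho=0.2955\ldots$ is given by (8), so that $C\rho=w^2+1$. Put

$$K=\sqrt{1+C}=3.9783\ldots,\qquad b=\rho\cot\Big(\arctan\rho+\tfrac12\arctan(K\rho)\Big)=0.3367\ldots,$$

$$\gamma_0=2-(K+1)b=0.323\ldots,\qquad\gamma_1=K-1,\qquad\Gamma(p)=\frac{\gamma_0-\gamma_1p}{b-p}.$$

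Multiplying out gives

$$1+p+p\,\Gamma(p)=(1-Kp)\,\frac{b+p}{b-p}. \tag{10}$$

**Lemma 4.1** *For all real $t$ and $p=i\omega\ne0$,*

$$|G_t|^2+C\omega\operatorname{Im}G_t=|G_t-\Gamma|^2+(1+t)\,\frac{C(\omega^2-\rho^2)^2}{\omega^2+b^2}. \tag{11}$$

*Proof.* Denote the left side by $R_t(\omega)$. The difference $R_t-|G_t-\Gamma|^2$ is affine in $t$. For $t=-1$ we have $G_t=-(1+p)/p$, and by (7) and (10) both terms equal $K^2+\omega^{-2}$. So the difference is $(1+t)\Sigma(\omega)$ for some function $\Sigma$. Setting $t=0$ gives

$$(\omega^2+b^2)\Sigma=C\omega^2(\omega^2+b^2)+2\gamma_0(b+\omega^2)+2\gamma_1(1-b)\omega^2-\gamma_0^2-\gamma_1^2\omega^2.$$

This is an even quartic with leading coefficient $C$. It suffices to show that $\Sigma$ has a double zero at $\omega=\rho$.

Take $t=(w-1)/2$. At $\omega=\rho$ we have $G_t=w-i$, and the derivative of $\operatorname{Im}G_t$ is $w/\rho$. Therefore

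$$R_t(\rho)=w^2+1-C\rho=0,\qquad R_t'(\rho)=\frac{(C\rho-2)w}\rho-C=\frac{w^3-w^2-w-1}\rho=0.$$

Next consider the number $1+i\rho+i\rho(w-i)=1+\rho+i\rho(w+1)$. Its squared modulus is $1+K^2\rho^2$, because $\rho(w+1)^2=w^2-1$. Its argument is $2\arctan\rho$, because $w+1=2/(1-\rho)$. By the choice of $b$, the right side of (10) at $p=i\rho$ has the same modulus and argument. Thus $\Gamma(i\rho)=w-i$, and $|G_t-\Gamma|^2$ also has a double zero at $\rho$. □

The substitution

$$z=\frac{1+\delta p}{1-\delta p} \tag{12}$$

maps the imaginary axis onto the unit circle without $-1$. We call a function $M$ on the imaginary axis a *multiplier* if

$$M=m_0+\sum_{j\ne0}a_j(1-z^j),\qquad m_0>0,\quad a_j\ge0,\quad\sum_ja_j<\infty. \tag{13}$$

Such a function has $\operatorname{Re}M\ge m_0$. With $r=(1-b\delta)/(1+b\delta)\in(0,1)$ we have

$$\frac p{1+\delta p}=\frac{1-z^{-1}}{2\delta},\qquad\frac{-p}{1-\delta p}=\frac{1-z}{2\delta},\qquad\frac{-p}{b-p}=\frac{1-r}{1+b\delta}\sum_{j\ge1}r^{j-1}(1-z^j). \tag{14}$$

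So a positive constant plus a nonnegative combination of these three functions is a multiplier.

**Lemma 4.2** *Let $0<\delta\le1$, and assume one of the following:*

*(a) $P=C$, $\delta\le1/7$ and $\mathcal T=[0,\infty)$;*

*(b) $P=8$ and $\mathcal T=[0,\infty)$;*

*(c) $P\ge8$ and $\mathcal T=\{0\}$.*

*Then there is a multiplier $M$ such that*

$$|V|^2-P\operatorname{Re}(\bar VpX)-\operatorname{Re}\big[\bar UM\big((1-\delta p)X-\delta U\big)\big]\ge0 \tag{15}$$

*for all $p=i\omega\ne0$ and all $X,U,V\in\mathbb C$ that satisfy either $X=0$, or $G_tX+U+V=0$ with some $t\in\mathcal T$.*

*Proof.* For $X=0$ the inequality follows from $\operatorname{Re}M>0$. For the other alternative, suppose that functions $\Gamma$ and $\Sigma\ge0$ satisfy

$$|G_t|^2+P\omega\operatorname{Im}G_t\ge|G_t-\Gamma|^2+\Sigma,\qquad t\in\mathcal T. \tag{16}$$

Put $E=2\Gamma+Pp-(1-\delta p)M$. Substituting $V=-G_tX-U$ shows that the left side of (15) is at least

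$$|(G_t-\Gamma)X+U|^2+\Sigma|X|^2+\operatorname{Re}(\bar UEX)+\delta|U|^2\operatorname{Re}M.$$

It is therefore enough to arrange (16) and

$$|E|^2\le4\delta\,\Sigma\operatorname{Re}M. \tag{17}$$

In cases (b) and (c), use the constant 2 in place of $\Gamma$, and take

$$\Sigma=P\omega^2,\qquad M=\frac{4+Pp}{1+\delta p}=4+(P-4\delta)\frac p{1+\delta p}.$$

By (7), $|G_t|^2+P\omega\operatorname{Im}G_t-|G_t-2|^2=P(1+t)\omega^2+(8-P)t$, which gives (16). Moreover $E=2\delta pM$, and

$$(1+\delta^2\omega^2)\big(4\delta\,\Sigma\operatorname{Re}M-|E|^2\big)=16\delta(P-4\delta)\omega^2\ge0.$$

In case (a), Lemma 4.1 gives (16) with $\Sigma=C(\omega^2-\rho^2)^2/(\omega^2+b^2)$. We define

$$E=-2C\delta\,\frac{p^2+\rho^2}{1+\delta p}\cdot\frac{b+p}{b-p},\qquad M=\frac{2\Gamma+Cp-E}{1-\delta p}.$$

The rational function $M$ tends to $C/\delta$ at infinity and has at most simple poles at $\pm1/\delta$ and $b$. Hence

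$$M=m_0+m_1\frac p{1+\delta p}+m_2\frac{-p}{1-\delta p}+m_3\frac{-p}{b-p}.$$

The value at 0 and the three residues give

$$\begin{aligned}
m_0&=2\gamma_0/b+2C\delta\rho^2,\\
(1+b\delta)m_1&=C(1+\delta^2\rho^2)(1-b\delta),\\
(1-b\delta)m_2&=2\delta(Cb-\gamma_1)+2\gamma_0\delta^2+C\delta^2\rho^2(1+b\delta),\\
\tfrac14b(1-b\delta)m_3&=Kb-1-Cb\delta(b^2+\rho^2)/(1+b\delta).
\end{aligned}$$

We have $Cb>4>\gamma_1$, $Kb-1>0.3$ and $Cb\delta(b^2+\rho^2)<0.2$. Thus all four coefficients are positive, and $M$ is a multiplier.

Let $\vartheta=\delta^2\omega^2/(1+\delta^2\omega^2)$. The real parts of the three functions in (14) are $\vartheta/\delta$, $\vartheta/\delta$ and $\omega^2/(\omega^2+b^2)\ge\vartheta$. The value at infinity gives $m_0+(m_1+m_2)/\delta+m_3=C/\delta$. Also $m_0>C\delta b^2$, since $2\rho^2>b^2$. Consequently

$$\operatorname{Re}M\ge(1-\vartheta)m_0+\vartheta\,\frac C\delta\ge C\delta\,\frac{\omega^2+b^2}{1+\delta^2\omega^2}.$$

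As $|E|^2=4C^2\delta^2(\omega^2-\rho^2)^2/(1+\delta^2\omega^2)$, this proves (17). □

We return to problem (P). Dividing $f,\lambda,H_s,k_s$ by $\mu$, translating $y$, and subtracting an affine function from $f$, we may assume

$$\mu=1,\qquad d=0,\qquad y^*=0,\qquad f(0)=0,\qquad\nabla f(0)=0.$$

We may also assume $\epsilon=\kappa-1>0$. Let $\sigma\ge0$, and let $H_s$, $s\in\mathbb Z$, be any symmetric matrices with $I\preceq H_s\preceq\kappa I$. For a sequence $y=(y_s)_{s\in\mathbb Z}$ put $\Delta y_s=(y_{s+1}-y_s)/\alpha$ and

$$(\mathcal Ry)_s=\begin{pmatrix}H_s\Delta x_s+\nabla f(x_s)-A^T(\lambda_s+\Delta\lambda_s)\\ A(x_s+\Delta x_s)+\sigma\Delta\lambda_s\end{pmatrix}.$$

This is the residual of (2) with $k_s^{-1}=\sigma$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\ell_2(\mathbb Z)$.

**Lemma 4.3** *Suppose that $\kappa<\bar\kappa(\alpha)$, or that $\kappa<2/\alpha$ and $\sigma=0$. Then there is $B$, depending only on $\alpha,\kappa,A,\sigma$, such that $\|y\|\le B\|\mathcal Ry\|$ for all $y\in\ell_2(\mathbb Z)$.*

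*Proof.* All constants below depend only on $\alpha,\kappa,A,\sigma$. Let $\mathcal R_0$ be the linear operator obtained for $f=|x|^2/2$ and $H_s=I$. The equation $(\mathcal R_0y)_s=0$ is equivalent to

$$x_{s+1}-A^T\lambda_{s+1}=(1-\alpha)(x_s-A^T\lambda_s),\qquad\lambda_{s+1}=\big(I-\alpha(AA^T+\sigma I)^{-1}AA^T\big)\lambda_s.$$

The eigenvalues of this recursion lie in $[0,1)$, so $\mathcal R_0$ has a bounded inverse on $\ell_2(\mathbb Z)$.

Let $\phi=f-|x|^2/2$, $u_s=\nabla\phi(x_s)$ and $v_s=(H_s-I)\Delta x_s$. Then $\mathcal Ry=\mathcal R_0y+(u+v,0)$. Define $y'=(x',\lambda')\in\ell_2(\mathbb Z)$ by $\mathcal R_0y'=-(u+v,0)$. We obtain

$$\|y'\|=O(\|u\|+\|v\|),\qquad\|y-y'\|=O(\|\mathcal Ry\|). \tag{18}$$

Choose a case of Lemma 4.2 with $P>\epsilon(1+\delta)$. If $\sigma=0$, use (c) with a large $P$. If $\sigma>0$, use (a) for $\delta\le1/7$ and (b) otherwise. Both choices are valid by (6), since in the last case $\epsilon(1+\delta)<1+1/\delta<8$.

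Regard $M$ as an operator by replacing $z$ in (13) with the shift $(Sx)_s=x_{s+1}$. With $u,v$ held fixed, define the affine functional

$$Q(\tilde x)=\|v\|^2-\frac P{1+\delta}\langle v,\Delta\tilde x\rangle-\langle u,M(\tilde x-\delta u)\rangle.$$

We first show that $Q(x')\ge0$. Take Fourier transforms, so that $S$ becomes multiplication by $z$, and use (12). Write the transforms of $x',\lambda',u,v$ as $(1-\delta p)X$, $(1-\delta p)\Lambda$, $U$, $V$. The transform of $\Delta x'$ is $(1+\delta)pX$, and the equations for $y'$ become

$$(1+p)(X-A^T\Lambda)+U+V=0,\qquad(1+p)AX+\sigma(1+\delta)p\Lambda=0.$$

Use an orthonormal eigenbasis of $A^TA$, with eigenvalues $e_j\ge0$. If $\sigma>0$, eliminating $\Lambda$ gives $G_tX_j+U_j+V_j=0$ with $t=e_j/(\sigma(1+\delta))$. If $\sigma=0$, then $X_j=0$ for $e_j>0$, and $G_0X_j+U_j+V_j=0$ for $e_j=0$. Thus (15) holds in each coordinate, and Parseval's identity gives $Q(x')\ge0$.

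Next we bound $Q(x)$ from above. From $0\preceq H_s-I\preceq\epsilon I$ we have $\langle v,\Delta x\rangle\ge\|v\|^2/\epsilon$. Apply Lemma 2.1 to $x_s,x_{s+j}$ and sum over $s$. The values of $\phi$ are summable and cancel, so

$$\langle u,(I-S^j)x\rangle\ge\frac1{2\epsilon}\|u-S^ju\|^2=\frac1\epsilon\langle u,(I-S^j)u\rangle.$$

Applying the same lemma to $x_s$ and 0, in both orders, gives $\langle u,x\rangle\ge\|u\|^2/\epsilon$. By (13) and $\epsilon\delta<1$,

$$\langle u,M(x-\delta u)\rangle\ge(\epsilon^{-1}-\delta)\langle u,Mu\rangle\ge(\epsilon^{-1}-\delta)m_0\|u\|^2.$$

Combining these bounds with (18), we get

$$\Big(\frac P{\epsilon(1+\delta)}-1\Big)\|v\|^2+(\epsilon^{-1}-\delta)m_0\|u\|^2\le Q(x')-Q(x)=O\big((\|u\|+\|v\|)\,\|\mathcal Ry\|\big).$$

Both coefficients on the left are positive. Hence $\|u\|+\|v\|=O(\|\mathcal Ry\|)$, and (18) completes the proof. □

**Theorem 4.4** *Let (1) hold and $0<\alpha\le1$. In (2) let $H_s$ be any symmetric matrices with $\mu I\preceq H_s\preceq\kappa\mu I$, for example $H_s=\nabla^2f(x_s)$.*

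*(i) If $\kappa<\bar\kappa(\alpha)$ and $k_s$ is nondecreasing, then for every starting point*

$$|y_s-y^*|\le D\theta^s|y_0-y^*|,\qquad s\ge0, \tag{19}$$

*where $D$ and $\theta<1$ depend only on $\alpha,\kappa,\mu,A,k_0$.*

*(ii) If $\kappa<2/\alpha$, there are $\bar k<\infty$, $D$ and $\theta<1$, depending only on $\alpha,\kappa,\mu,A$, such that (19) holds whenever $k_s\ge\bar k$ for all $s$.*

*Proof.* Normalize as above, put $H_s=I$ for $s<0$, and fix $\sigma$ for which Lemma 4.3 applies. We first remove the assumption $y\in\ell_2$.

For $0\le\tau\le1$, the operator $\mathcal R_\tau=(1-\tau)\mathcal R_0+\tau\mathcal R$ comes from the function $|x|^2/2+\tau\phi$ and the matrices $I+\tau(H_s-I)$. So it satisfies Lemma 4.3 with the same $B$. Consider sequences that vanish for all sufficiently negative $s$, and let $\|\cdot\|_N$ be the $\ell_2$ norm of the terms with $s\le N$. For some $B_1=B_1(\alpha,\kappa)$,

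$$\|\mathcal R_\tau y-\mathcal R_{\tau'}y\|_N\le B_1|\tau-\tau'|\,\|y\|_{N+1}.$$

Call $\tau$ stable if every such sequence with finitely supported $\mathcal R_\tau y$ lies in $\ell_2$. For stable $\tau$, every such sequence $y$ and every $N$,

$$\|y\|_{N+1}\le B\|\mathcal R_\tau y\|_N. \tag{20}$$

Indeed, we can redefine the terms after $y_{N+1}$ so that $(\mathcal R_\tau y)_s=0$ for $s>N$, and then apply Lemma 4.3.

If $|\tau'-\tau|\le1/(2BB_1)$, then (20) gives $\|y\|_{N+1}\le2B\|\mathcal R_{\tau'}y\|_N$, so $\tau'$ is stable too. Since $\tau=0$ is stable, we reach $\tau=1$ in finitely many steps.

Now let $y_s$ be a PDAL sequence with $|k_s^{-1}-\sigma|\le\alpha/(4B)$ for all $s$. Fix $j\ge0$ and replace the terms with $s<j$ by zeros. For the resulting sequence, $(\mathcal Ry)_s$ vanishes for $s<j-1$, is $O(|y_j|)$ for $s=j-1$, and equals $(0,(\sigma-k_s^{-1})\Delta\lambda_s)$ for $s\ge j$. Thus

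$$\|\mathcal Ry\|_N\le O(|y_j|)+\frac1{2B}\|y\|_{N+1}.$$

By (20), $\sum_{s\ge j}|y_s|^2\le B_2|y_j|^2$ for all $j$, with $B_2=B_2(\alpha,\kappa,A,\sigma)>1$. These tail sums decrease by at least the factor $1-1/B_2$ at each step, which gives (19).

We have shown that (19) holds over any run of consecutive steps in which $k_s^{-1}$ stays in a certain interval around $\sigma$. Taking $\sigma=0$ proves (ii).

For (i), cover $[0,k_0^{-1}]$ by finitely many such intervals, say $J$. The monotone sequence $k_s^{-1}$ splits into at most $J$ runs, each within one interval. Multiplying the bounds for these runs gives (19). □

The function $\bar\kappa(\alpha)$ is less than $1+C$ and tends to $1+C$ as $\alpha\to0$. Theorems 3.3 and 4.4 therefore give the following.

**Corollary 4.5** *There is a constant step length $\alpha\in(0,1]$ for which the PDAL method with update (5) converges from every starting point on every problem in $\mathcal P(\kappa)$ if and only if $\kappa<1+C=15.8275\ldots$ The condition is also necessary for update (4).*

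Below the threshold, global convergence can be combined with the rate of [15].

**Corollary 4.6** *Let (1) hold with $\kappa<\bar\kappa(\alpha)$, and let $\nabla^2f$ be Lipschitz. Use (2) and (5). Take the unit step if $\nu(y_s+\Delta y_s)\le\frac12\min_{j\le s}\nu(y_j)$, and the step $\alpha$ otherwise. Then from every starting point the iterates reach $y^*$ or converge to it quadratically.*

*Proof.* By compactness, the matrices in (2) with $k_s\ge k_0$ and $\mu I\preceq H_s\preceq\kappa\mu I$ have uniformly bounded inverses. Hence $|\Delta y_s|=O(\nu(y_s))$. Using $k_s=\infty$ and the mean Hessian between $x^*$ and $x$, we also see that $\nu(y)$ and $|y-y^*|$ agree up to constant factors.

After a unit step the two residuals are $O(|\Delta x_s|^2)$ and $-k_s^{-1}\Delta\lambda_s$. Since $k_s^{-1}\le\nu(y_s)$, we get $\nu(y_s+\Delta y_s)\le B_3\nu(y_s)^2$ for a constant $B_3$.

Next, $\inf_s\nu(y_s)=0$. This follows from the test if infinitely many unit steps are taken, and from Theorem 4.4 otherwise. Unit steps are therefore accepted from the first iterate with $\nu(y_s)\le1/(2B_3)$ onward, and the rate is quadratic. □

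**Remark 1** Monotonicity cannot be dropped from Theorem 4.4(i). Take $f=|x|^2/2$, $A=[1\ \ 0]$, $d=0$, $H_s=4I$ and $\alpha=1/3$, so that $\kappa=4<6=\bar\kappa(\alpha)$. Consider the pair formed by the first coordinate of $x$ and $\lambda$. Three steps with $k=\infty$ take $(1,1)$ to $(8/27,-28/27)$. In the limit $k\to0$, further steps keep $\lambda$ fixed and move the first coordinate geometrically to $\lambda$. By continuity, three steps with a large $k$, followed by sufficiently many steps with a sufficiently small $k$, form a linear map with spectral radius greater than 1.

## 5 Concluding remarks

For $\kappa\le C$, the PDAL method with nondecreasing penalty parameters converges for every step length $\alpha\le1$ with $\alpha<2/\kappa$, as Newton's method does. For $C<\kappa<1+C$ the bound on $\alpha$ falls linearly to zero. For larger $\kappa$ no safe constant step length remains.

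The obstruction comes from tying the penalty parameter to the merit function. Along the rotating solution the merit function does not decrease, so the penalty parameter does not grow. By Theorem 4.4(ii), letting $k_s\to\infty$ regardless of progress restores the range $\alpha<2/\kappa$.

We have not settled the boundary case $\kappa=\bar\kappa(\alpha)$. For the nonmonotone update (4), we have proved only that the threshold is at most $\bar\kappa(\alpha)$. Its exact value remains open, as does the exact range of separate primal and dual step lengths.

## References

[1] Arjevani, Y. and Shamir, O., 2016. Oracle complexity of second-order methods for finite-sum problems. arXiv:1611.04982.

[2] Bertsekas, D., 1982. *Constrained Optimization and Lagrange Multiplier Methods* (New York: Academic Press).

[3] Combettes, P. L. and Vũ, B. C., 2014. Variable metric forward–backward splitting with applications to monotone inclusions in duality. *Optimization*, **63**, 1289–1318.

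[4] Fernández, D. and Solodov, M., 2014. Stabilized sequential quadratic programming: a survey. *Pesquisa Operacional*, **34**, 463–479.

[5] Gill, P. E., Kungurtsev, V. and Robinson, D. P., 2017. A stabilized SQP method: superlinear convergence. *Mathematical Programming*, **163**, 369–410.

[6] Gill, P. E. and Robinson, D. P., 2013. A globally convergent stabilized SQP method. *SIAM J. Optim.*, **23**, 1983–2010.

[7] Goujaud, B., Taylor, A. and Dieuleveut, A., 2023. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.

[8] Hager, W. W., 1999. Stabilized sequential quadratic programming. *Computational Optimization and Applications*, **12**, 253–273.

[9] Hestenes, M. R., 1969. Multiplier and gradient methods. *J. Optim. Theory Appl.*, **4**, 303–320.

[10] Izmailov, A. F. and Solodov, M. V., 2012. Stabilized SQP revisited. *Mathematical Programming*, **133**, 93–120.

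[11] Izmailov, A. F., Solodov, M. V. and Uskov, E. I., 2015. Combining stabilized SQP with the augmented Lagrangian algorithm. *Computational Optimization and Applications*, **62**, 405–429.

[12] Lessard, L., Recht, B. and Packard, A., 2016. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, **26**, 57–95.

[13] Megretski, A. and Rantzer, A., 1997. System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, **42**, 819–830.

[14] Nesterov, Y., 2004. *Introductory Lectures on Convex Optimization* (Boston: Kluwer Academic Publishers).

[15] Polyak, R. A., 2009. On the local quadratic convergence of the primal-dual augmented Lagrangian method. *Optimization Methods and Software*, **24**, 369–379.

[16] Powell, M. J. D., 1969. A method for nonlinear constraints in minimization problems. In: R. Fletcher (Ed) *Optimization* (London: Academic Press), pp. 283–298.

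[17] Rockafellar, R. T., 1976. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, **1**, 97–116.

[18] Willems, J. C. and Brockett, R. W., 1968. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Automat. Control*, **13**, 539–549.

[19] Wright, S. J., 1998. Superlinear convergence of a stabilized SQP method to a degenerate solution. *Computational Optimization and Applications*, **11**, 253–275.

[20] Zames, G. and Falb, P. L., 1968. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, **6**, 89–108.
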